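# The Threshold 3/2 for Implicit Complementarity Problems with Nonlocal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider implicit complementarity problems with a diagonally dominant $H_+$-matrix and a bounded obstacle map whose Lipschitz matrix satisfies $\sum_j\max_iN_{ij}\le\lambda$. For $\lambda>1$ there may be many solutions, and contraction arguments fail. We study how many obstacle evaluations a deterministic method needs to reach residual $\varepsilon$, in the worst case over all dimensions. The answer is $\Theta(\log(1/\varepsilon))$ for $0<\lambda<1$, $\Theta(\log^2(1/\varepsilon))$ for $1<\lambda<3/2$, and at least of order $1/\varepsilon$ for $\lambda>3/2$. These bounds count evaluations, not arithmetic. The same threshold governs the modulus-based synchronous multisplitting method. With standard splittings, enough inner steps and enough under-relaxation, it converges globally when $\lambda<3/2$. When $\lambda>3/2$ it can fail for every under-relaxation parameter, even with exact inner solves.

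**AMS subject classifications:** 65H10, 65Y05, 65Y20, 90C33

**Key words:** Implicit complementarity problem, modulus-based multisplitting, evaluation complexity, fixed point index, projection constant.

## 1. Introduction

In an implicit complementarity problem the obstacle moves with the unknown, as happens in models of contact, control and equilibrium. The basic way to solve it is to freeze the obstacle, solve a linear complementarity problem, and repeat; see Pang [18]. Hong & Li [11] used the modulus-based splitting method of Bai [2] for the inner problem. Li & Hong [13] replaced it with the modulus-based synchronous multisplitting (MSM) method of Bai & Zhang [3]. Further convergence conditions appear in Refs. [20, 21]. These analyses of modulus-based methods ask the obstacle to move so little that the outer iteration contracts. We ask how far it may move before the problem itself becomes hard.

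The general theory of fixed points suggests that there is no room beyond Lipschitz constant one. Maps of the $n$-cube that are nonexpansive in the maximum norm need $O(n\log(1/\varepsilon))$ evaluations [6], which is nearly optimal at high accuracy [9]. With a larger Lipschitz constant the cost is a power of $1/\varepsilon$ whose exponent grows with $n$ [5, 10]. Diakonikolas [8] obtained efficient methods for certain maps with controlled expansion. We show that the *matrix* Lipschitz condition used in Ref. [13] leaves room well beyond contraction.

The problem ICP$(q,M)$ is to find $u\in R^n$ such that
$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0.\tag{1.1}$$
Let $\|\cdot\|$ be the maximum norm, $e=(1,\dots,1)^T$ and $D=\mathrm{diag}(M)$, and let $\langle M\rangle$ be the comparison matrix. Throughout, $M$ is an $H_+$-matrix, $N\ge0$, and
$$\langle M\rangle e\ge0,\qquad \|m(u)\|\le1,\qquad |m(u)-m(v)|\le N|u-v|\quad(u,v\in R^n).\tag{1.2}$$
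The first two conditions hold after a diagonal scaling for every $H_+$-matrix and every bounded $m$, and $N$ refers to the scaled problem. We call $u$ an *$\varepsilon$-solution* if $\|\min(u-m(u),D^{-1}(Mu+q))\|\le\varepsilon$. Put
$$\lambda(N)=\sum_j\max_iN_{ij}.$$
This is the least spectral radius of a majorant of $N$ with equal rows. It suits nonlocal obstacles. For example, $\lambda(N)\le\max|k_{ij}|$ if $m_i(u)=f_i(\frac1n\sum_jk_{ij}u_j)$ with $1$-Lipschitz functions $f_i$, whatever the rank of $(k_{ij})$.

Let $\mathcal C(\lambda,\varepsilon)$ be the least number of evaluations of $m$ with which a deterministic method, given $M,q,N$, finds an $\varepsilon$-solution of every problem (1.1)–(1.2), of any dimension, with $\lambda(N)\le\lambda$. Our main result is the following.

**Theorem 1.1.** *As $\varepsilon\to0$, with constants depending only on $\lambda$,*
$$\mathcal C(\lambda,\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),&0<\lambda<1,\\ \Theta(\log^2(1/\varepsilon)),&1<\lambda<3/2,\end{cases}\qquad\text{and}\qquad \mathcal C(\lambda,\varepsilon)\ge \frac{c_\lambda}{\varepsilon}\quad\text{for }\lambda>3/2.$$

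Thus uniqueness is lost at $1$, but polylogarithmic cost, independent of the dimension, persists up to $3/2$. The geometric reason is that below $3/2$ no three solutions form an equilateral triangle.

Section 2 contains notation and lemmas. Section 3 defines a relaxed MSM method and a bisection method, and Section 4 analyses them. It also gives a dimension-dependent bound under a weaker condition on $N$. Section 5 gives the examples that prove the lower bounds.

## 2. Preliminaries

Write $B(c,s)$ for a closed ball in the maximum norm. Let $\Psi(\psi)$ be the unique solution of $\min(u-\psi,Mu+q)=0$. Since $\rho(|I-D^{-1}M|)<1$, it is the limit of the projected Jacobi iteration
$$u\leftarrow\max\big(\psi,\,u-D^{-1}(Mu+q)\big).$$
As $\|I-D^{-1}M\|\le1$, induction along this iteration gives $\|\Psi(\psi)-\Psi(\psi')\|\le\|\psi-\psi'\|$. Define
$$Tu=\Psi(m(u)),\qquad r(u)=\|u-Tu\|.$$
The solutions of (1.1) are the fixed points of $T$, and $T$ maps $R^n$ into the cube $Q=B(o,1)$, where $o=\Psi(0)$. One evaluation of $T$ costs one evaluation of $m$. The Jacobi step with $\psi=m(u)$ is nonexpansive and fixes $Tu$, so $u$ is a $2r(u)$-solution.

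Until Theorem 4.3 we fix $\lambda$ with $\lambda(N)<\lambda$ and $1\le\lambda<3/2$, and set $\gamma=3/2-\lambda$. There is a positive probability vector $\pi$ with $N\le\lambda e\pi^T$. Put $\|x\|_1=\sum\pi_i|x_i|$, $\langle x,y\rangle=\sum\pi_ix_iy_i$ and $\|x\|_2^2=\langle x,x\rangle$. Then $\|x\|_1\le\|x\|_2\le\|x\|$ and
$$\|Tx-Ty\|\le\lambda\|x-y\|_1.\tag{2.1}$$
In particular $r$ is $\frac52$-Lipschitz.

The three distances between three real numbers add up to twice the largest. Hence, for a triple $x,y,z$ of diameter $\Delta$,
$$\|Tx-Ty\|+\|Ty-Tz\|+\|Tz-Tx\|\le2\lambda\Delta.\tag{2.2}$$
Call a side of the triple *long* if its length is at least $(1-\gamma/3)\Delta$. If all three sides are long, (2.2) gives
$$r(x)+r(y)+r(z)\ge\gamma\Delta/2.\tag{2.3}$$

The next lemma is Grünbaum's conjecture on projection constants, proved by Chalmers & Lewicki.

**Lemma 2.1** ([4]; [7, Theorems 1.1 and 2.4]). *If $a,b$ are orthonormal for $\langle\cdot,\cdot\rangle$, then $\sum_{i,j}\pi_i\pi_j|a_ia_j+b_ib_j|\le4/3$.*

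**Lemma 2.2.** *Let $\eta>0$ and let $z_1,\dots,z_k$ lie in a ball of radius $s$. Then $k$ is bounded in terms of $\eta$ alone if either*

*(a) $\|z_j-z_i\|_1\ge\eta s$ and $z_j-z_i\le\frac85\|z_j-z_i\|_1\,e$ for all $i<j$; or*

*(b) $\|z_j-z_i\|\ge\eta s+16(r(z_i)+r(z_j))$ for all $i<j$.*

*Proof.* (a) If $k$ is large, Ramsey's theorem gives a subsequence, as long as we please, whose mutual $\|\cdot\|_1$-distances lie in one interval $[t,1.01t]$ with $t\ge\eta s$. Renumber it, and let $\mu_j=\min(z_1,\dots,z_j)$ componentwise. These vectors decrease and stay in the ball, so $\|\mu_j-\mu_{j+5}\|_1\le0.01t$ for some $j$.

The vectors $z_{j+1},\dots,z_{j+5}$ lie between $\mu_{j+5}$ and $\mu_j+1.616te$. Five numbers in an interval have mean mutual distance at most $0.6$ times its length. So the mean distance between these five vectors is at most $0.6\cdot1.626t<t$, a contradiction.

(b) By (2.1), $\|z_j-z_i\|\le\frac32\|z_j-z_i\|_1+\frac1{16}\|z_j-z_i\|$. Hence (a) applies with $5\eta/8$ in place of $\eta$. □

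## 3. Relaxed MSM and Bisection Methods

Let $\Omega\ge D$ be diagonal. Let $M=F_\nu-G_\nu$ $(\nu=1,\dots,\varsigma)$ be $H$-compatible splittings, so that $\langle M\rangle=\langle F_\nu\rangle-|G_\nu|$. Let $E_\nu\ge0$ be diagonal matrices with sum $I$. The first method adds a relaxation step to that of Ref. [13].

**Method 3.1 (Relaxed MSM)**

Step 1: Choose $u^0$, $\omega\in(0,1]$ and an integer $\ell\ge1$. Set $k:=0$.

Step 2: Put $\psi=m(u^k)$ and $x^0=\frac12\big(u^k-\psi-\Omega^{-1}(Mu^k+q)\big)$. For $j=0,\dots,\ell-1$ solve in parallel
$$(\Omega+F_\nu)x^{j,\nu}=G_\nu x^j+(\Omega-M)|x^j|-M\psi-q,$$
and set $x^{j+1}=\sum_\nu E_\nu x^{j,\nu}$. Put $\tilde u^k=|x^\ell|+x^\ell+\psi$.

Step 3: Set $u^{k+1}=(1-\omega)u^k+\omega\tilde u^k$ and $k:=k+1$, and return to Step 2.

The inner iteration is analysed as in Refs. [2, 3]. Its fixed point is $x^*=\frac12(Tu^k-\psi-\Omega^{-1}(MTu^k+q))$, and $|x^{j+1}-x^*|\le L|x^j-x^*|$, where
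$$0\le L=\sum_\nu E_\nu(\Omega+\langle F_\nu\rangle)^{-1}(|G_\nu|+|\Omega-M|)=I-2\sum_\nu E_\nu(\Omega+\langle F_\nu\rangle)^{-1}\langle M\rangle.$$
Since $Lv<v$ for $v=\langle M\rangle^{-1}e>0$, we have $L^\ell\to0$. Since $\|I-\Omega^{-1}M\|\le1$, we have $\|x^0-x^*\|\le r(u^k)/2$. Therefore
$$\|\tilde u^k-Tu^k\|\le\|L^\ell\|\,r(u^k).\tag{3.1}$$

The second method is a bisection guided by topological degree, a classical idea [12]. Let $Y$ be the set of points at which $T$ has been evaluated, initially $\{o\}$, and let $d(z)=\mathrm{dist}(z,Y)$. The set of *candidates* is
$$X=\{z\in Q:\ \|z-Ty\|\le\lambda\|z-y\|_1\text{ for all }y\in Y\}.$$
If $z\in X$ and $y\in Y$ is nearest to $z$, then
$$r(z)\le3d(z),\qquad r(y)\le\tfrac52d(z).\tag{3.2}$$

Consider the maps $R^n\to Q$ that satisfy (2.1) and agree with $T$ on $Y$. They form a convex set, and their fixed points lie in $X$. One of them is McShane's extension [15],
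$$T_Y(x)=\min\Big\{o+e,\ \min_{y\in Y}\big(Ty+\lambda\|x-y\|_1e\big)\Big\}.$$
The set $X$ is a finite union of polytopes, so it has finitely many components, each path-connected. By homotopy invariance, all these maps give a component the same fixed point index. The index is therefore determined by the data, and the indices add up to $1$.

We keep a component $C$ of nonzero index. After each evaluation we replace it by a component of the new $X$ that lies in $C$ and has nonzero index. One exists by additivity. Thus $C$ always contains a solution. It also contains a fixed point of $T_Y$, and after each evaluation we select one and call it $\hat z$.

A ball in $R^n$ cannot be covered by a grid of bounded size, so we use grids in adaptively chosen subspaces. Fix a small $\delta>0$ and an integer $p$. To *activate* a pair $(c,s)$ is to evaluate $T$ at $c$ and from then on to enforce the following rules.

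* **(R1)** Keep partitions $\mathcal P_0,\dots,\mathcal P_p$ of $\{1,\dots,n\}$, with $\mathcal P_0$ initially trivial. Let $A_k$ be the set of $x$ such that $x-c$ is constant on each block of $\mathcal P_k$. For $k=0,\dots,p$, evaluate $T$ on the grid $A_k\cap(c+\delta s\mathbb Z^n)\cap B(c,10s)$. For $k<p$, obtain $\mathcal P_{k+1}$ by splitting $\mathcal P_k$ according to the entries of $\lfloor(Tx-c)/(\delta s)\rfloor$ for all $x$ in that grid.
* **(R2)** If some $y\in Y\cap B(c,10s)$ has $\mathrm{dist}(y,A_0)>48r(y)+2\delta s$, split $\mathcal P_0$ according to the entries of $\lfloor(y-c)/(\delta s)\rfloor$ and redo (R1).
* **(R3)** If $\hat z\in B(c,2s)$ and $d(\hat z)>\delta s$, evaluate $T$ at this point and at its image.

If $r(c)>5s$, then $B(c,2s)$ contains no candidate and the rules are skipped. The method takes its next step only when no active pair calls for an evaluation.

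Put $K=500/\gamma$, $\beta=1/(4K)$ and $\kappa=\gamma^2/300$, and let $j_0$ be the least integer with $2^{-j_0}\le\beta\kappa/3$. The parameter $\theta$ below, and then $\delta$ and $p$, will be chosen in terms of $\lambda$.

**Method 3.2 (Bisection)**

Stop as soon as an evaluated point has $r\le\varepsilon/2$.

Step 1 (new stage): Deactivate all pairs and set $\Delta=\mathrm{diam}\,C$. If $\Delta\le\varepsilon/5$, return a point of $C$. Otherwise put $s_j=2^{-j}\Delta/\beta$, choose $c_0\in C$ and activate $(c_0,s_0)$. Restart Step 1 as soon as $\mathrm{diam}\,C\le\Delta/2$.

Step 2 (searches): While $d>\theta s_0$ somewhere on $C$, perform the following search. For $j=0,1,\dots$, as long as $\|\hat z-c_j\|\le\beta s_j$, activate $(c_{j+1},s_{j+1})$ with $c_{j+1}=\hat z$.

Step 3 (cuts): Choose a maximal $s_{j_0}$-separated subset of $C$. For each of its points $v$ perform the following cut. Activate $(c_j,s_j)$ with $c_j=v$ for $1\le j\le j_0$. Then for $j\ge j_0$, as long as $C$ meets $B(c_j,s_j/4)$, activate $(c_{j+1},s_{j+1})$ with $c_{j+1}$ in this intersection.

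We shall show that the restart occurs by the end of Step 3.

## 4. Convergence Theory

We begin with a lemma used for both methods. It says that along part of any path of approximate solutions, no equally good approximate solution lies to the side. Its proof finds an inscribed triangle, in the spirit of Ref. [16].

**Lemma 4.1.** *Let $\Gamma$ be a path of diameter $\Delta>0$ on which $r\le\kappa\Delta$. There is $x\in\Gamma$ such that for every $c\in B(x,\kappa\Delta)$ some $y,y'\in\Gamma$ satisfy*
$$r(c)+r(y)+r(y')\ge\tfrac\gamma2\max(\|c-y\|,\|c-y'\|).$$

*Proof.* Passing to a subpath, assume that $\Gamma$ is parametrised by $[0,1]$ and that its ends $a,b$ are at distance $\Delta$. Let $x$ be its last point at distance $\gamma\Delta/12$ from $a$. Let $\Gamma'$ run along the segment from $c$ to $x$, and then along the rest of $\Gamma$ to $b$. On $\Gamma'$ we have $r\le\frac72\kappa\Delta$, and the distance from $a$ is at least $\gamma\Delta/24$.

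Consider the square of triples $(a,\Gamma(s),\Gamma'(t))$ and the triangle of triples $(\Gamma(s'),\Gamma(s),c)$ with $s'\le s$. Glue them along their common edge $(a,\Gamma(s),c)$ to form a disc. The disc is covered by the three closed sets on which side 13, side 12 or side 23 of the triple is long.

Every triple has diameter at most $(1+\kappa)\Delta$, and $\|b-c\|\ge(1-\gamma/6)\Delta\ge(1-\gamma/3)(1+\kappa)\Delta$. So the boundary consists of three consecutive arcs:

* the triples $(\Gamma(s),\Gamma(s),c)$, $(a,a,\Gamma'(t))$ and $(a,\Gamma(s),b)$, in which side 13 is long;
* the triples $(a,b,\Gamma'(t))$, in which side 12 is long;
* the triples $(\Gamma(s'),b,c)$, in which side 23 is long.

The three closed sets have a common point. Otherwise the normalised distances to them would map the disc into the boundary of a triangle, with degree $\pm1$ on the boundary circle.

Inequality (2.3) holds at the common point. This point is not in the square, because $\frac{11}2\kappa\Delta<\frac\gamma2\cdot\frac{\gamma\Delta}{24}$. Hence its triple has the form $(y,y',c)$. □

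The next lemma is a quantitative form of the least-area argument used by Smith [19] and Li & Muldowney [14] to exclude closed orbits of differential equations.

**Lemma 4.2.** *Let $0<\omega\le\gamma/30$, and let $x_{k+1}=(1-\omega)x_k+\omega\tilde x_k$ be a finite or infinite sequence with $\|\tilde x_k-Tx_k\|\le\gamma r_k/30$, where $r_k=r(x_k)$. There is a function $\Phi$ with*
$$|\Phi(y)-\Phi(x)|\le\tfrac3\gamma\|y-x\|\big(r(x)+\tfrac52\|y-x\|\big)\tag{4.1}$$
*such that $\mathcal L_k=\Phi(x_k)+r_k^2/9$ satisfies*
$$\mathcal L_{k+1}\le\mathcal L_k-\omega r_k^2/36.\tag{4.2}$$
*In particular, if $r_0\le\Delta$ and $\|x_k-x_0\|\le\Delta$, then $\sum_{j<k}r_j^2\le400\Delta^2/(\gamma\omega)$.*

*Proof.* Measure lengths and areas in $\|\cdot\|_2$, and put $g(x)=Tx-x$. For an oriented polygon $\Lambda$ with unit tangent $t$, let $g^\perp$ be the part of $g$ orthogonal to $t$, and define
$$J(\Lambda)=\int_\Lambda\Big(\frac9{4\gamma}\|g^\perp\|_2-\langle g,t\rangle\Big).$$

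We first show that $J(\Lambda)\ge0$ when $\Lambda$ is closed. Mollification preserves (2.1), so we may assume that $T$ is smooth, with $|\partial_jT_i|\le\lambda\pi_j$. By Lemma 2.1, for orthonormal $a,b$,
$$\langle a,g'a\rangle+\langle b,g'b\rangle\le\tfrac43\lambda-2=-\tfrac43\gamma.$$
So $I+hg$ multiplies areas by at most $1-\frac43\gamma h+O(h^2)$.

Let $\mathcal A$ be the infimum of the areas of Lipschitz discs spanning $\Lambda$. Move any such disc by $I+hg$, and join it to $\Lambda$ by the collar $x+sg(x)$, $x\in\Lambda$, $0\le s\le h$. This gives
$$\mathcal A\le(1-\tfrac43\gamma h)\mathcal A+h\int_\Lambda\|g^\perp\|_2+O(h^2).$$
Hence $\mathcal A\le\frac3{4\gamma}\int_\Lambda\|g^\perp\|_2$. By Stokes' theorem, $\int_\Lambda\langle g,t\rangle\le2\lambda\mathcal A\le3\mathcal A$. Thus $J(\Lambda)\ge0$.

Let $\Phi(x)$ be the infimum of $J$ over polygons from $x_0$ to $x$. By what we have just shown it is finite. Also $\Phi(y)-\Phi(x)\le J([x,y])$, which gives (4.1).

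Put $v=\tilde x_k-x_k$. On $[x_k,x_{k+1}]$ we have $\|g-v\|_2\le\frac\gamma{30}(r_k+\frac52\|v\|_2)$. Therefore
$$\Phi(x_{k+1})-\Phi(x_k)\le\omega\|v\|_2\big(\tfrac1{10}r_k-\tfrac34\|v\|_2\big)\le\omega\big(\tfrac1{100}r_k^2-\tfrac12\|v\|_2^2\big).$$
By (2.1), $r_{k+1}\le(1-\frac\omega2)r_k+\frac32\omega\|v\|_2$, so by convexity $r_{k+1}^2\le(1-\frac\omega2)r_k^2+\frac92\omega\|v\|_2^2$. These two estimates give (4.2). Summing (4.2) and using (4.1) gives the last assertion. □

**Theorem 4.1.** *Assume (1.2), $\lambda(N)<\lambda$ and $1\le\lambda<3/2$. Let $\Omega\ge D$, let the splittings be $H$-compatible, and let $0<\omega\le\gamma/30$ and $\|L^\ell\|\le\gamma/30$. Then for every $u^0$, Method 3.1 converges to a solution of ICP$(q,M)$, and*
$$\sum_kr(u^k)^2\le\frac{1600}{\gamma\omega}\max(2,\|u^0-o\|)^2.$$

*Proof.* By (3.1) and induction, the iterates stay in the ball about $o$ of radius $\max(2,\|u^0-o\|)$. Lemma 4.2 gives the stated bound. Consequently the steps tend to zero, and the set $S$ of limit points is a compact connected set of solutions. On $S$ we have $\Phi=\mathcal L_\infty:=\lim\mathcal L_k$.

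Suppose that $S$ contains two points. Join them by polygons lying within $1/j$ of $S$, apply Lemma 4.1, and let $j\to\infty$ along a subsequence. This yields $x\in S$ such that $r(c)\ge\frac\gamma2\mathrm{dist}(c,S)$ for all $c$ in a neighbourhood $U$ of $x$.

For $u^k\in U$, (4.1) now gives $\mathcal L_k-\mathcal L_\infty=O(r(u^k)^2)$. By (4.2),
$$\|u^{k+1}-u^k\|\le\mathrm{const}\cdot\big(\sqrt{\mathcal L_k-\mathcal L_\infty}-\sqrt{\mathcal L_{k+1}-\mathcal L_\infty}\big).$$
As in Łojasiewicz's argument [1], this telescopes. A late iterate close enough to $x$ is therefore followed by an orbit that stays in $U$ and has finite length. That orbit converges, a contradiction. □

We turn to Method 3.2.

**Lemma 4.3.** *The total number of evaluations called for by one active pair is bounded in terms of $\delta$ and $p$.*

*Proof.* Translate and scale so that $c=0$ and $s=1$. Let $y_1,y_2,\dots$ be the points that trigger (R2). They have $r(y_j)<1$, and $\|y_j-y_i\|>48r(y_j)+\delta$ for $i<j$. Group them by the dyadic interval containing $r(y_j)+\delta/48$. There are boundedly many groups. Within a group $16(r(y_i)+r(y_j))\le48r(y_j)+\delta/3$, so Lemma 2.2(b) bounds its size.

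Thus (R1) is performed a bounded number of times. Since $\|Tx\|\le20$ on $B(0,10)$, all the partitions and grids have bounded size.

Let $z_1,z_2,\dots$ be the points that trigger (R3), and let $i<j$. The map $T_Y$ decreases as $Y$ grows, so $z_j\le z_i+\lambda\|z_j-z_i\|_1e$. When $z_j$ is selected, both $z_i$ and $Tz_i$ belong to $Y$, so $\delta<\|z_j-Tz_i\|\le\lambda\|z_j-z_i\|_1$. Lemma 2.2(a) applies. □

These few evaluations cannot locate all the candidates in a ball. The next lemma shows that they do locate the paths of candidates that we need. This is the step that removes the dependence on $n$.

**Lemma 4.4.** *For every $\theta>0$ and every sufficiently small $\delta$ there is $p$, depending only on $\lambda$ and $\delta$, with the following property. Let $(c,s)$ be active with its rules enforced, and let $\Gamma\subset X\cap B(c,2s)$ be a path. Then $d\le\theta s$ on $\Gamma$ if either*

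*(a) some $z,z'\in\Gamma$ satisfy $\|z-z'\|>K(d(z)+d(z'))+\theta s$; or*

*(b) $r(c)\le6\delta s$, and some $z\in\Gamma$ has $d(z)\le\delta s$ and $\theta s<\|z-c\|\le(\mathrm{diam}\,\Gamma)/K$.*

*Proof.* Take $c=0$ and $s=1$. The constants $K_1,K_2$ and those in $O(\cdot)$ depend only on $\lambda$. The required smallness of $\delta$ depends only on $\lambda$ and $\theta$. Rounding to the grid shows that for $k<p$, $x\in A_k\cap B(0,9)$ and $z\in X$,
$$\mathrm{dist}(Tx,A_{k+1})\le3\delta,\qquad\|z-Tx\|\le\lambda\|z-x\|_1+3\delta.\tag{4.3}$$

*(i) Each candidate has a trapping ball.* Fix $z\in X\cap B(0,2)$. Put $a_k=\mathrm{dist}(z,A_k)$ and $\sigma_k=\min_{x\in A_k}\|z-x\|_1$. The latter minimum is attained at a vector of blockwise medians of $z$, so (4.3) gives
$$a_{k+1}\le\lambda\sigma_k+6\delta.$$

If $R\ge2a_k$ and $y\in A_k\cap B(z,R)$, then
$$\|z-y\|_1+\sigma_k\le R.$$
Indeed, on each block the entries of $z$ and $y$ lie in an interval of length $R$. Reflecting $y$ in the midpoints of these intervals gives $x\in A_k$ with $|z-y|+|z-x|\le Re$.

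Let $p=(p_1+1)\lceil2/\delta\rceil$, where $p_1$ is chosen below. The $a_k$ decrease and $a_0\le2$, so there is $k\le p-p_1-1$ with $a_k-a_{k+p_1+1}\le\delta$. Set $R=2a_k\le4$. For $y\in A_l\cap B(z,R)$ with $k\le l\le k+p_1$, the last two displays and (4.3) give
$$\lambda\|z-y\|_1\le\lambda R-\tfrac12R+7\delta=(1-\gamma)R+7\delta,\qquad\|z-Ty\|\le(1-\gamma)R+10\delta.\tag{4.4}$$

*(ii) The ball contains a known approximate solution.* We claim that one such $y$ has $r(y)=O(\delta)$. If $\gamma R<13\delta$, this follows at once from (4.4).

Otherwise start at $y_0\in A_k\cap B(z,R)$ and iterate $y_{t+1}=(1-\omega)y_t+\omega\tilde y_t$. Here $\omega=\gamma/30$, and $\tilde y_t\in A_{k+t+1}$ is within $3\delta$ of $Ty_t$. By (4.4), $y_t\in A_{k+t}\cap B(z,R)$ for $t\le p_1$. If $r(y_t)\ge90\delta/\gamma$ for all $t<p_1$, then Lemma 4.2 applies with $\Delta=9$ and bounds $p_1$ in terms of $\gamma$ and $\delta$. Choosing $p_1$ larger than this bound proves the claim.

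By (4.4), this $y$ has $\|z-y\|\le(1-\gamma)R+O(\delta)$. It is within $\delta$ of an evaluated grid point, so by (R2) it is within $O(\delta)$ of $A_0$. For a suitable $K_1\ge6$, define
$$V=\{v\in A_0\cap B(0,9):r(v)\le K_1\delta\},\qquad w(z)=\mathrm{dist}(z,V).$$
We have shown that
$$w(z)\le(1-\gamma)R+O(\delta),\qquad R\le2a_0\le2w(z).\tag{4.5}$$
By (3.2) and (R2), $a_0\le121d(z)+2\delta$. Hence
$$d(z)-\delta\le w(z)\le242d(z)+O(\delta).\tag{4.6}$$

*(iii) A candidate far from $V$ determines an isolated cluster of $V$.* For $t\ge a_0$ let
$$\varphi_z(t)=\max\{\|z-y\|_1:\ y\in A_0\cap B(z,t)\}.$$
The maximum is taken over a box whose vertices depend affinely on $t$ and continuously on $z$. So $\varphi_z(t)$ is convex and nondecreasing in $t$, and continuous in $(z,t)$.

Let $Z=\{z\in X\cap B(0,2):w(z)\ge K_2\delta\}$. If $K_2$ is large enough, (4.3)–(4.5) give, for $z\in Z$ and $v\in V$,
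$$w(z)\le(1-\tfrac\gamma2)R,\qquad\lambda\varphi_z(R)\le(1-\tfrac\gamma2)R,\qquad\lambda\|z-v\|_1\ge(1-\tfrac\gamma4)\|z-v\|.$$
By convexity, the set
$$I(z)=\{t>w(z):\ \lambda\varphi_z(t)<(1-\tfrac\gamma4)t\}$$
is an interval. It contains $[(1-\frac\gamma4)R,R]$, and it contains none of the distances $\|z-v\|$ with $v\in V$. Thus $W(z)=V\cap B(z,t)$ is the same for all $t\in I(z)$.

This set contains the points of $V$ nearest to $z$, and
$$W(z)\subset B(z,2w(z)),\qquad\mathrm{dist}\big(W(z),V\setminus W(z)\big)\ge\gamma w(z)/4.\tag{4.7}$$
A compact subinterval of $I(z)$ lies in $I(z')$ for all $z'\in Z$ near $z$. Hence $W$ is locally constant on $Z$.

*(iv) Conclusion.* Suppose that $d(z_0)>\theta$ for some $z_0\in\Gamma$. For small $\delta$ we have $z_0\in Z$, and $W_0=W(z_0)$ is separated from $V\setminus W_0$ by more than $4K_2\delta$. We claim that
$$W_0\subset B(z,2w(z)+4K_2\delta)\quad(z\in\Gamma),\qquad W(z)\subset W_0\quad(z\in\Gamma\cap Z).\tag{4.8}$$

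If $\Gamma\subset Z$, then $W(z)=W_0$ throughout, and (4.8) follows from (4.7). Otherwise every maximal subpath in $Z$ has an end at which $w=K_2\delta$. So each $W(z)$ with $z\in\Gamma\cap Z$ has diameter at most $4K_2\delta$. The same bound holds for the set of points of $V$ nearest to any $z\in\Gamma\setminus Z$. None of these sets can meet both $W_0$ and $V\setminus W_0$. By connectedness, the nearest points lie in $W_0$ all along $\Gamma$, and (4.8) follows again.

By (4.8) and (4.6), all $z,z'\in\Gamma$ satisfy
$$\|z-z'\|\le2w(z)+2w(z')+O(\delta)\le484\,(d(z)+d(z'))+O(\delta).\tag{4.9}$$
For small $\delta$ this contradicts (a).

Under (b) we have $0\in V$ and $W_0\subset B(z,O(\delta))$, so $0\notin W_0$. Choose $z'\in\Gamma$ with $\|z'-z\|\ge\frac12\mathrm{diam}\,\Gamma$. By (4.9), $w(z')\ge\frac15\mathrm{diam}\,\Gamma$, and so $z'\in Z$. Since $W(z')\subset W_0$, (4.7) gives
$$\|z\|\ge\tfrac\gamma{20}\mathrm{diam}\,\Gamma-O(\delta)\ge25\|z\|-O(\delta).$$
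For small $\delta$ this contradicts $\|z\|>\theta$. □

**Theorem 4.2.** *Assume (1.2), $\lambda(N)<\lambda$, $1\le\lambda<3/2$ and $0<\varepsilon\le1/2$. For suitable $\theta,\delta,p$ depending only on $\lambda$, Method 3.2 finds an $\varepsilon$-solution with $O(\log^2(1/\varepsilon))$ evaluations of $m$. The implied constant depends only on $\lambda$.*

*Proof.* We take $\theta$ sufficiently small in terms of $\lambda$, and then $\delta\le\theta$ and $p$ from Lemma 4.4. Either stopping rule gives a point with $r\le\varepsilon/2$, and there are $O(\log(1/\varepsilon))$ stages. By Lemma 4.3 it suffices to show that a stage ends after $O(\log(1/\varepsilon))$ activations.

During a stage $C\subset B(c_0,\beta s_0)$ and $\mathrm{diam}\,C>\Delta/2$. So from every point of $C$ there is a path in $C$ reaching distance $\Delta/4$. Bounds on $d$ over parts of $C$ persist, because $C$ shrinks and $d$ decreases.

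*The searches.* By (R3) and (3.2), $r(c_j)\le6\delta s_j$ for $j\ge1$. So a search has $O(\log(1/\varepsilon))$ steps. Let $z$ be the value of $\hat z$ at its end, and let $i\ge1$ be the least index with $\|z-c_i\|>\beta s_i$. Then
$$\beta s_i<\|z-c_i\|\le4\beta s_i=s_i/K,\qquad d(z)\le\delta s_i.$$

Suppose first that $s_i\le\Delta/4$. Take a path in $C$ from $z$ reaching distance $\Delta/4$. For $j\le i$, let $\Gamma_j$ be its initial part up to the first point at distance $\min(s_j,\Delta/4)$ from $z$. Then $\Gamma_j\subset B(c_j,2s_j)$.

Lemma 4.4(b) gives $d\le\theta s_i$ on $\Gamma_i$. The ends of $\Gamma_j$ are at least $\beta s_j/4$ apart. So if $d\le\theta s_j$ on $\Gamma_j$, Lemma 4.4(a) gives $d\le\theta s_{j-1}$ on every path in $C\cap B(c_{j-1},2s_{j-1})$ that contains $\Gamma_j$. By induction $d\le\theta s_0$ on all of $C$, and Step 2 ends.

Thus a search after which Step 2 continues has $s_i>\Delta/4$, and hence $\|z-c_i\|>\beta^2s_0/4$. At the moment when $c_i$ was chosen, $C$ contained $c_i$, $z$ and a point with $d>\theta s_0$. Also $d(c_i)\le\delta s_0$. Condition (a) of Lemma 4.4 must fail for a path through these three points. So at that moment $d(z)\ge\beta^2s_0/(8K)$.

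The final points of earlier searches in the stage already had $d\le\delta s_0$. Hence the final points of all such searches are $\beta^2s_0/(16K)$-separated, and they have $r\le3\delta s_0$. Lemma 2.2(b) bounds their number.

*The cuts.* Now $r\le3\theta s_0$ on $C$, so Lemma 2.2(b) also bounds the number of cuts. Along a cut $\|c_j-c_{j-1}\|\le s_{j-1}/4$. We claim that, once $(c_j,s_j)$ is active,
$$d\le\theta s_j\quad\text{on }C\cap B(c_j,s_j).\tag{4.10}$$

This holds for $j=0$. For $j\ge1$, follow a path in $C$ from any point of $C\cap B(c_j,s_j)$ until it reaches distance $\beta s_j/4$. The path lies in both $B(c_j,2s_j)$ and $B(c_{j-1},s_{j-1})$. By induction $d\le2\theta s_j$ at its ends, and Lemma 4.4(a) gives (4.10).

It follows that $r(c_j)\le6\cdot2^{j_0}\theta s_j$. So a cut has $O(\log(1/\varepsilon))$ steps.

Let $c$ be the last centre of a completed cut, and let $z\in C$. Let $j$ be the largest index with $z\in B(c_j,s_j)$. Then $\|z-c\|>s_j/4$. For the last index this is the stopping rule. For an earlier index it follows from $\|z-c_{j+1}\|>s_{j+1}$ and $\|c-c_{j+1}\|\le s_{j+1}/2$. Hence $c\notin C$, and
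$$r(z)\le12\theta\|z-c\|,\qquad r(c)\le24\cdot2^{j_0}\theta\|z-c\|\qquad(z\in C).\tag{4.11}$$

Suppose that $\mathrm{diam}\,C>\Delta/2$ after all the cuts. Apply Lemma 4.1 to a path in $C$ of diameter greater than $\Delta/2$, and let $x$ be the point it provides. Some cut started within $s_{j_0}$ of $x$, and its last centre satisfies $\|c-x\|\le\frac32s_{j_0}\le\kappa\Delta/2$. For small $\theta$, (4.11) contradicts Lemma 4.1. So the stage has ended. □

If the constant may depend on $n$, a weaker condition on $N$ suffices. Define
$$\tau(N)=\frac13\max_{i,j,k}\sum_l\big(N_{il}+N_{jl}+N_{kl}-\min(N_{il},N_{jl},N_{kl})\big),$$
where the indices need not be distinct. Then $\tau(N)\le\|N\|$ and $\tau(N)\le\frac23\lambda(N)$.

**Theorem 4.3.** *Assume (1.2), $\tau(N)<1$ and $0<\varepsilon\le1/2$. Then an $\varepsilon$-solution can be found with $O(\log^2(1/\varepsilon))$ evaluations of $m$, where the constant depends only on $n$ and $\tau(N)$.*

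*Proof.* For three numbers of diameter at most $\Delta$, the vector of their distances lies in the convex hull of $0$, $(\Delta,\Delta,0)$, $(\Delta,0,\Delta)$ and $(0,\Delta,\Delta)$. So (2.2) holds with $\lambda=\max(1,\frac32\tau(N))$. Taking two points equal shows that $T$ is $\lambda$-Lipschitz in $\|\cdot\|$. The proof of Lemma 4.1 used only these two facts.

Replace $\|\cdot\|_1$ by $\|\cdot\|$ in the definition of the candidates and their indices. Replace (R1)–(R3) by evaluation on a full grid of spacing $\theta s$ in $B(c,2s)$. Then Step 2 is empty, (4.10) is automatic, and the number of cuts is bounded in terms of $n$ and $\lambda$. The argument following (4.10) is unchanged. □

## 5. Examples and Lower Bounds

In this section $M$ is any $H_+$-matrix with $\langle M\rangle e\ge0$, such as the five-point matrix. We take $q=5De$, $N=\frac\lambda nee^T$ and $\pi=e/n$, so that $\lambda(N)=\rho(N)=\lambda$. Then $T=m$.

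For $\varepsilon\le1$, every $\varepsilon$-solution $u$ satisfies $\|u-m(u)\|\le\varepsilon$. To see this, let $y$ be its residual vector. Both $u$ and $m(u)+y$ solve the linear complementarity problem with obstacle $m(u)+y$ and constant term $q-Dy$, so they are equal.

Write $[x]_a^b$ for componentwise truncation to $[a,b]$. For $\lambda>1$, the obstacle $m(u)=[\lambda\langle e,u\rangle]_{-1}^1e$ already gives three solutions.

**Example 5.1** ($1<\lambda<3/2$). We construct a binary search in which each comparison costs logarithmically many evaluations. It uses the resisting oracle technique of Nemirovsky & Yudin [17].

Let $\varepsilon$ be small and $n\ge1/\varepsilon$. Put
$$\mu=\frac{\lambda-1}2,\qquad H=\lceil\varepsilon^{-1/4}\rceil,\qquad h=\frac1{2H},\qquad b_k=\frac h2\Big(\frac\mu8\Big)^k.$$
Let $J$ be the largest integer with $b_{J+1}\ge4\varepsilon$, so that $J=\Theta(\log(1/\varepsilon))$.

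Let $v_{ik}$ $(0\le i\le H,\ 1\le k\le J)$ be orthogonal to each other and to $e$, with $\|v_{ik}\|\le1$ and $\|v_{ik}\|_2^2\ge\frac12$. For a hidden index $i^*\in\{1,\dots,H\}$, set $v_{i,J+1}=e$ if $i<i^*$ and $v_{i,J+1}=-e$ otherwise. With $t(x)=[\langle e,x\rangle]_0^{1/2}$, define
$$\zeta_{ik}(x)=\max\Big\{0,\ |t(x)-ih|-\tfrac h2,\ \max_{l<k}\big(\tfrac14b_l-\langle v_{il},x\rangle\big)\Big\},$$
$$m(x)=t(x)e+\sum_{i=0}^H\sum_{k=1}^{J+1}\big[2b_k-\mu\zeta_{ik}(x)\big]_0^{b_k}\,v_{ik}.$$

Say that $x$ *visits* $i$ if $|t(x)-ih|\le5h/8$. At most two indices are visited, and all terms with other indices vanish near $x$. For fixed $i$, at most one $k$ has $\mu\zeta_{ik}(x)\in[b_k,2b_k]$, and the other terms are locally constant. Hence $\|m(x)-m(y)\|\le(1+2\mu)\|x-y\|_1$ and $\|m\|\le1$. So (1.2) holds.

Let $x$ be an $\varepsilon$-solution, and choose $i$ with $|t(x)-ih|\le h/2$. By induction on $k\le J$, we have $\zeta_{ik}(x)=0$ and $\langle v_{ik},x\rangle\ge b_k/2-\varepsilon\ge b_k/4$. So the coefficient of $v_{i,J+1}$ is at least $4\varepsilon$.

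If all visited indices were below $i^*$, we would have $\langle e,x\rangle>t(x)$. This forces $i=H$, a contradiction. Similarly, they cannot all be at least $i^*$. Thus $x$ visits both $i^*-1$ and $i^*$, and so determines $i^*$.

An adversary answers an evaluation at $x$ as follows, for each visited $i$.

* If some $v_{il}$ with $l\le J$ is still undefined, it defines the first such vector to be orthogonal to $e$, to all vectors already defined, and to all evaluation points so far, including $x$. The terms with this $i$ and $k>l$ then vanish at $x$.
* Otherwise it fixes the sign of $v_{i,J+1}$ so as to keep at least half of the possible values of $i^*$.

The required vectors exist, because a vertex of the section of $[-1,1]^n$ by a subspace of codimension at most $n/2$ has at least $n/2$ entries equal to $\pm1$. The remaining vectors are chosen in the same way at the end.

Each sign costs at least $J$ visits. After fewer than $\frac12J\log_2H$ evaluations, two values of $i^*$ are still possible, and no output serves both. So the number of evaluations needed is at least of order $\log^2(1/\varepsilon)$.

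For $0<\lambda<1$, take $\mu=\lambda$, keep a single index $i$ and the terms $k\le J$, and delete everything involving $t(x)$. Treat the output as one more evaluation point. An $\varepsilon$-solution has $\langle v_{iJ},x\rangle>0$, so the same adversary forces at least $J-1$ evaluations.

**Example 5.2** ($\lambda>3/2$). Let $n=3$. Any multiple of $3$ is handled by averaging over three equal blocks. In this example $|\cdot|$ is the ordinary Euclidean norm.

Let $\Pi$ be the orthogonal projection onto the plane $e^Tx=0$. Let $S$ be a compact convex subset of this plane within distance $1/4$ of the origin, and let $P$ be the nearest-point map onto $S$. For a Lipschitz map $f:S\to S$ put
$$g(x)=f(Px)-\Pi x,\qquad m(x)=\big[x-\tfrac12(e^Tx)e+\mu g(x)\big]_{-1}^1.$$
The entries of $I-\frac12ee^T$ are $\pm\frac12$. So (1.2) holds when $\mu\in(0,1]$ is small in terms of $\lambda$ and the Lipschitz constant of $f$.

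Let $x$ be an $\varepsilon$-solution, and let
$$y=x-\tfrac12(e^Tx)e+\mu g(x)-m(x)$$
be the amount removed by truncation. Then
$$0\le y^Tm(x)\le\mu\big(\tfrac14|x|-|x|^2\big)+O(\varepsilon).$$
If $y\ne0$, then $|x|\ge1-\varepsilon$, which is impossible for small $\varepsilon$. So $y=0$, and applying $\Pi$ gives $|g(x)|\le\sqrt3\varepsilon/\mu$. Since $|\Pi x-Px|\le|g(x)|$, we obtain
$$|f(Px)-Px|\le2\sqrt3\,\varepsilon/\mu.$$

An evaluation of $m$ costs one evaluation of $f$. For self-maps of a square with a sufficiently large fixed Lipschitz constant, every deterministic method needs at least $\mathrm{const}/\varepsilon$ evaluations to reach residual $\varepsilon$ [5, 10]. Taking $S$ to be a square gives the same lower bound for ICP$(q,M)$.

Now let $S$ be the disc of radius $1/4$ about the origin, and let $f(x)=P(2Ux)$, where $U$ rotates the plane through $45^\circ$. The only solution is $0$. On $S$, Method 3.1 with exact inner solves is $x\mapsto x+\omega\mu(f(x)-x)$. This map preserves $S\setminus\{0\}$, and it increases $|x|$ when $0<|x|\le1/8$. So for no $\omega\in(0,1]$ does an orbit starting in $S\setminus\{0\}$ converge to the solution.

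*Proof of Theorem 1.1.* For $\lambda<1$ the map $T$ is a contraction, and iterating it gives the upper bound. For $1<\lambda<3/2$, apply Theorem 4.2 with a slightly larger $\lambda$. The lower bounds are Examples 5.1 and 5.2. □

## 6. Conclusion

For the problems (1.1)–(1.2), the value $\lambda(N)=3/2$ separates polylogarithmic from algebraic worst-case evaluation cost. It also marks the limit of guaranteed convergence for the relaxed MSM method. Between the loss of uniqueness at $1$ and this threshold, the optimal deterministic cost is $\Theta(\log^2(1/\varepsilon))$, uniformly in the dimension.

Method 3.1 adds only one vector update to the MSM method. Method 3.2 is theoretical: its constant is very large, it solves the frozen problems exactly, and we have not bounded its arithmetic. The dimension-free results are meant for nonlocal obstacles, since $\lambda(N)$ is the trace when $N$ is diagonal. We have not determined the exact cost at $\lambda=1$ or for $\lambda\ge3/2$.
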